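# The log-concave rank of Boolean formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the least number of log-concave functions whose sum is the probability that a Boolean formula holds, viewed as a function of the logits $z\in\mathbb R^n$ of independent variables. It equals the least number of subcubes in a nonnegative combination representing the formula. If the sum need only be within some constant factor of that probability, the answer is the DNF size. For logits restricted to $[-R,R]^n$, the DNF size remains a lower bound up to a factor $6n$ once $R\geqslant(2n)^{2n+1}$. For every $R>0$, the worst case over formulas lies between $a^{2n/3}/21$ and $O(n^6a^n)$, where $a=2/(1+e^{-R})$. In particular, a 3-SAT clause needs exactly three log-concave pieces, where the SubZero relaxation uses seven.

## Notations

- Cube: $\mathbb B=\{-1,1\}^n$, with $+1$ for "true" and Hamming distance $d(x,y)$. Throughout, $f:\mathbb B\to[0,\infty)$ is not identically zero. It is *Boolean* if it takes values in $\{0,1\}$, and its *solutions* are then the points where $f=1$.

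- Products: $x\odot t$ is the entrywise product, and $[t,Mt]=\prod_j[t_j,Mt_j]$.

- Subcubes: a subcube is obtained by fixing some coordinates, possibly none. For nonempty $A\subseteq\mathbb B$, the smallest subcube containing $A$ is
$$\operatorname{hull}(A)=\{y\in\mathbb B:\ \forall j\ \exists x\in A,\ x_j=y_j\},$$
and $\operatorname{hull}(\emptyset)=\emptyset$.

- Subcube rank:
$$\boxed{\operatorname{cub}(f)=\min\Big\{r:\ f=\sum_{k=1}^r c_k\mathbf 1_{Q_k},\ c_k>0,\ Q_k\text{ subcubes}\Big\}},$$
and $\operatorname{cub}(0)=0$. For Boolean $f$, $\operatorname{DNF}(f)\leqslant\operatorname{cub}(f)$ is the least number of subcubes whose union is the solution set.

- Logit extension: with $\varsigma(u)=1/(1+e^{-u})$ and $\mu_z(x)=\prod_j\varsigma(x_jz_j)$,
$$\boxed{P_f(z)=\sum_{x\in\mathbb B}f(x)\mu_z(x)}.$$

- Log-concave rank: a function $g\geqslant0$ is log-concave if $g((1-\theta)z+\theta z')\geqslant g(z)^{1-\theta}g(z')^\theta$ for $0<\theta<1$. It may vanish, and no smoothness is required. We set
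$$\boxed{\operatorname{rk}_R(P)=\min\{r:\ P\text{ is a sum of }r\text{ log-concave functions on }[-R,R]^n\}}$$
and write $\operatorname{rk}(P)$ for the same quantity on $\mathbb R^n$. The summands are called *pieces*. Note that $\operatorname{rk}_R$ is nondecreasing in $R$.

- Log-uniform measure: given $0<T<R$, $\nu$ is the law on $[T,R]^n$ under which the $\log t_j$ are independent and uniform.

## 1 Log-concave rank

### 1.1 Size of a belief state

Achab [2026] relaxes the maximization of a sum of log-concave functions $p_0+\dots+p_K$ into the minimization of
$$F(z,\xi)=\sigma(\xi)^\intercal\ell(z),\qquad \ell_k=-\log p_k,$$
where $\sigma$ is the softargmax and $\xi\in\mathbb R^K$ is a belief state. The associated pseudo-Riemannian metric has signature $(n,K)$. His SubZero algorithm applies this to each 3-SAT clause, with one piece for each of its seven satisfying patterns. The number $K$ depends on the chosen decomposition, so we ask how small it can be made for a given formula.

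The closest earlier work is Achab [2023], which introduces sums of log-concave functions as a class of objectives, gives explicit decompositions, and notes that the two-variable XOR is not log-concave. Boedihardjo and Xie [2026] study when a mixture of two log-concave measures is itself log-concave. On the discrete side, nonnegative combinations of subcubes are the conical juntas of Göös et al. [2016], and Montúfar [2013] uses coverings and packings of faces to count product distributions in a mixture. We know of no earlier determination of $\operatorname{rk}(P_f)$ for general $f$.

One inequality is immediate. If $Q$ fixes $x_j=b_j$ for $j\in J$, then $P_{\mathbf 1_Q}(z)=\prod_{j\in J}\varsigma(b_jz_j)$ is log-concave. Hence
$$\operatorname{rk}(P_f)\leqslant\operatorname{cub}(f)\leqslant2^n.\tag{1}$$
These pieces are positive, and their losses have $\frac14$-Lipschitz gradients of norm at most $\sqrt n$, as the regret analysis of Achab [2026] requires.

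Arbitrary pieces have much more freedom, since they can cut through orthants or be concentrated near thin needles. We show that at a random multiplicative scale this freedom disappears. The link between $P_f$ and $f$ is the union bound
$$|P_f(x\odot t)-f(x)|\leqslant ne^{-T}\max f\qquad\text{for }t\in[T,\infty)^n.\tag{2}$$

### 1.2 Two convexity lemmas

**Lemma 1** (Interpolation)**.** *Let $x^0\in A\subseteq\mathbb B$, $y\in\operatorname{hull}(A)$, $t\in(0,\infty)^n$ and $\theta\in(0,1]$. There are $x^1,\dots,x^n\in A$ and $t^1,\dots,t^n\in[t,\frac{2n}{\theta}t]$ such that*
$$y\odot t=(1-\theta)\,x^0\odot t+\frac\theta n\sum_{j=1}^nx^j\odot t^j.$$

*Proof.* Choose $x^j\in A$ with $x^j_j=y_j$, and let $v=(1-\theta)x^0+\frac\theta n\sum_jx^j\in[-1,1]^n$. Let $t^j$ agree with $t$ except that
$$t^j_j=\Big(1+\frac n\theta(1-y_jv_j)\Big)t_j.$$
Since $-1+2\theta/n\leqslant y_jv_j\leqslant1$, we have $t^j\in[t,\frac{2n}\theta t]$. Coordinate $j$ of the right-hand side is $v_jt_j+y_j(1-y_jv_j)t_j=y_jt_j$. □

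Fix $M>1$. For a convex set $C\subseteq[T,R]^n$ and $J\subseteq[n]$, define the convex set
$$C_J=\{t\in[T,R]^n:\ \text{every point of }[t,Mt]\text{ agrees on }J\text{ with some point of }C\}.$$
Thus $C_{[n]}=\{t:[t,Mt]\subseteq C\}$. The next lemma is a multiplicative relative of the lattice-point principle of Davenport [1951] and of the cell counts in coordinate projections of Vershynin [2004].

**Lemma 2** (Cells)**.** *With $\eta=\log M/\log(R/T)$,*

(I) $\nu(C)\leqslant\nu(C_{[n]})+n\eta$;

(II) $\nu(C)\leqslant\sum_{J\subseteq[n]}\eta^{\,n-|J|}\,\nu(C_J)$.

*Proof.* Consider the convex sets
$$E_jC=\{t\in C:\ t+(M-1)t_j\mathbf e_j\in C\},\qquad \Pi_jC=(C+\mathbb R\mathbf e_j)\cap[T,R]^n.$$
A line parallel to $\mathbf e_j$ meets $C$ in an interval. If its upper end is $t_j=b$, the points of that interval outside $E_jC$ satisfy $t_j\in[b/M,b]$. By Fubini's theorem,
$$\nu(C)\leqslant\nu(E_jC)+\eta\,\nu(\Pi_jC).\tag{3}$$

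Given $J$, let $O_j=E_j$ for $j\in J$ and $O_j=\Pi_j$ otherwise. We claim that $O_n\cdots O_1C\subseteq C_J$. Take $t$ in the left-hand set and $t'\in[t,Mt]$, and remove the operators in the order $j=n,\dots,1$, changing only coordinate $j$ at step $j$. If $j\in J$, convexity lets us replace $t_j$ by $t'_j$ and land in $O_{j-1}\cdots O_1C$. If $j\notin J$, some value of that coordinate does so, by definition of $\Pi_j$. We end at a point of $C$ that agrees with $t'$ on $J$.

Now apply (3) for $j=1,\dots,n$ in turn. Bounding each $\Pi_j$ term by $\eta$ gives (I), and expanding both terms at every step gives (II). □

### 1.3 Rounding to subcubes

**Lemma 3** (Rounding)**.** *For all $n,r$ and $B,\varepsilon>0$, there is $\Gamma>1$ with the following property. Let $T>0$ and $R=\Gamma T$. Suppose that $\operatorname{rk}_R(P)\leqslant r$ and that $P(x\odot t)\leqslant B$ on $\mathbb B\times[T,R]^n$. Then there are $t\in[T,R]^n$ and $h\geqslant0$ with $\operatorname{cub}(h)\leqslant r$ such that*
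$$|P(x\odot t)-h(x)|\leqslant\varepsilon\quad\text{for all }x\in\mathbb B.$$

*Proof.* By scaling, take $B=1$. Extend the pieces by zero outside $[-R,R]^n$. Fix $\delta\in(0,1)$ and let $\theta=\delta^2$, $M=2n/\theta$ and $\eta=\log M/\log\Gamma$. For a piece $g$, set
$$\underline g(x,t)=\inf_{t'\in[t,Mt]}g(x\odot t'),\qquad\Delta_g(x,t)=g(x\odot t)-\underline g(x,t)\geqslant0.$$
For $u\in(0,1]$, the set $C=\{t\in[T,R]^n:g(x\odot t)\geqslant u\}$ is convex, and $C_{[n]}$ is the corresponding superlevel set of $\underline g(x,\cdot)$. Integrating Lemma 2-(I) over $u$ gives $\int\Delta_g(x,t)\,d\nu(t)\leqslant n\eta$. We can therefore fix $t$ such that
$$\sum_g\sum_x\Delta_g(x,t)\leqslant r2^nn\eta.$$

For each piece $g$, let $c=\max_x\underline g(x,t)\leqslant1$, attained at $x^0$, and let
$$A=\{x:\underline g(x,t)\geqslant\delta\},\qquad Q=\operatorname{hull}(A).$$
We claim that, for every $y\in\mathbb B$,
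$$|g(y\odot t)-c\mathbf 1_Q(y)|\leqslant\delta+\Delta_g(y,t).\tag{4}$$
If $y\notin Q$, this follows from $\underline g(y,t)<\delta$. If $y\in Q$, then $g(y\odot t)-c\leqslant\Delta_g(y,t)$ by definition of $c$. Moreover $A$ is nonempty, so $x^0\in A$. Lemma 1 and log-concavity give
$$g(y\odot t)\geqslant c^{1-\theta}\delta^\theta\geqslant c\,\big(1-\theta\log(1/\delta)\big)\geqslant c-\delta.$$
This proves (4).

Let $h$ be the sum of the functions $c\mathbf 1_Q$ over all pieces. The total error is at most $r\delta+r2^nn\eta$. Choose $\delta$ small and then $\Gamma$ large. □

### 1.4 Exact formula

**Theorem 4** (Exact rank)**.**

(I) *For every $f$,*
$$\boxed{\operatorname{rk}(P_f)=\operatorname{cub}(f)},$$
*and $\operatorname{rk}_R(P_f)=\operatorname{cub}(f)$ for all sufficiently large $R$.*

(II) *More generally, let $f\leqslant f'$, and let $P:\mathbb R^n\to[0,\infty)$ satisfy*
$$f(x)\leqslant\liminf P(x\odot t)\leqslant\limsup P(x\odot t)\leqslant f'(x)\quad\text{as }\min_jt_j\to\infty,$$
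*for every $x\in\mathbb B$. Then, for all sufficiently large $R$,*
$$\operatorname{rk}_R(P)\geqslant\min\{\operatorname{cub}(h):f\leqslant h\leqslant f'\}.$$
*The function $P=P_h$ attains this bound for an optimal $h$.*

*Proof.* (II). Let $r+1$ be the minimum. The set $\{h\geqslant0:\operatorname{cub}(h)\leqslant r\}$ is a finite union of finitely generated cones, so it is closed. It is disjoint from the compact set $\{h:f\leqslant h\leqslant f'\}$. Let $3\varepsilon>0$ be their distance in the supremum norm.

Choose $T$ such that $f(x)-\varepsilon\leqslant P(x\odot t)\leqslant f'(x)+\varepsilon$ for all $x$ and all $t\in[T,\infty)^n$. Take $\Gamma$ from Lemma 3 with $B=\max f'+\varepsilon$. If $\operatorname{rk}_{\Gamma T}(P)\leqslant r$, that lemma puts the two sets within distance $2\varepsilon$, a contradiction. Attainment follows from (1) and (2).

(I). Take $f'=f$ and $P=P_f$. □

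Taking $f'=f$ in (II) shows that no function with the same limits as $P_f$ deep inside the orthants has smaller rank. The theorem also identifies the smallest signature for which $F$ tracks the negative log-likelihood.

**Corollary 5** (Signature)**.** *Let $f$ be Boolean. The least $K$ for which there are convex $\ell_0,\dots,\ell_K:\mathbb R^n\to\mathbb R$ satisfying*
$$\sup_{z\in\mathbb R^n}\Big|\inf_\xi F(z,\xi)+\log P_f(z)\Big|<\infty$$
*is $\operatorname{DNF}(f)-1$.*

*Proof.* We have $\inf_\xi F=\min_k\ell_k$, which is within $\log(K+1)$ of $-\log\sum_ke^{-\ell_k}$. So the condition says that
$$cP_f\leqslant\sum_ke^{-\ell_k}\leqslant c'P_f$$
for some $0<c\leqslant c'$. Theorem 4-(II) then gives $h$ with $cf\leqslant h\leqslant c'f$ and $\operatorname{cub}(h)\leqslant K+1$. The union of its subcubes is the solution set.

Conversely, a DNF with terms $Q_0,\dots,Q_K$ satisfies $f\leqslant\sum_k\mathbf 1_{Q_k}\leqslant(K+1)f$, and we take $\ell_k=-\log P_{\mathbf 1_{Q_k}}$. □

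## 2 Bounded logits

An algorithm only visits a bounded set of logits, so we now ask how much of Theorem 4 holds on a given box.

### 2.1 DNF lower bound

**Theorem 6** (Explicit radius)**.** *Let $f$ be Boolean, $s>0$ and $R=(2n)^{1+s}$. Then*
$$\operatorname{rk}_R(P_f)\geqslant\frac{\operatorname{DNF}(f)}{2n\,(1+2/s)^n}.$$
*In particular, $\operatorname{rk}_R(P_f)\geqslant\operatorname{DNF}(f)/(6n)$ for all $R\geqslant(2n)^{2n+1}$.*

*Proof.* Take $T=M=2n$, so that $\eta=1/s$. Let $g_1,\dots,g_r$ be an optimal family of pieces, so $r\leqslant2^n$. Define the convex sets
$$G_k=\Big\{z\in[-R,R]^n:g_k(z)\geqslant\frac1{2r}\Big\},\qquad C^{k,x}=\{t\in[T,R]^n:x\odot t\in G_k\}.$$
Since $ne^{-2n}<2^{-n-1}\leqslant1/(2r)$, inequality (2) shows the following:

- if $f(x)=1$, the sets $C^{1,x},\dots,C^{r,x}$ cover $[T,R]^n$;
- if $f(x)=0$, they are all empty.

For $k\in[r]$, $J\subseteq[n]$, $b\in\{-1,1\}^{[n]\setminus J}$ and $t\in[T,R]^n$, let
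$$A=\big\{x\in\mathbb B:\ x=b\text{ outside }J,\ \ t\in(C^{k,x})_J\big\}.$$

We first show that every $y\in\operatorname{hull}(A)$ is a solution. If $J=\emptyset$, then $y\in A$, so $C^{k,y}$ is nonempty. Otherwise, apply Lemma 1 with $\theta=1$ to the coordinates in $J$. It expresses $y\odot t$, on $J$, as an average of points $x^j\odot t^j$ with $x^j\in A$ and $t^j\in[t,Mt]$. Since $t\in(C^{k,x^j})_J$, we may change $t^j$ outside $J$ so that $t^j\in C^{k,x^j}$.

The resulting average lies in $G_k$. Outside $J$, all its terms have signs $b$ and magnitudes in $[T,R]$. It therefore equals $y\odot t''$ for some $t''\in[T,R]^n$. Again $C^{k,y}$ is nonempty, so $f(y)=1$.

Next, let $V=(1+2/s)^n$. Independently draw $k$ uniformly, $t\sim\nu$, and $(J,b)$ with probability $s^{-(n-|J|)}/V$. For every solution $x$, Lemma 2-(II) gives
$$\mathbb P(x\in A)=\frac1{rV}\sum_k\sum_Js^{-(n-|J|)}\nu\big((C^{k,x})_J\big)\geqslant\frac1{rV}\sum_k\nu(C^{k,x})\geqslant\frac1{rV}.$$
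We finish by the usual rounding of a fractional cover. After $\lceil nrV\rceil\leqslant2nrV$ independent draws, a given solution is missed with probability at most $e^{-n}<2^{-n}$. For some outcome, the hulls thus form a DNF for $f$. The last assertion is the case $s=2n$. □

### 2.2 Universal upper bound

For the rest of this section, $0<R<\infty$ and
$$\boxed{a=2\varsigma(R)\in(1,2)}.$$
We use the posterior distribution on $\mathbb B$,
$$w_z(x)=\frac{f(x)\mu_z(x)}{P_f(z)}\ \propto\ f(x)e^{\langle x,z\rangle/2}.$$
The plan is to sparsify $f$ by the sensitivity sampling of Langberg and Schulman [2010], and then to absorb the sampling error into the curvature of the sigmoid.

**Lemma 7** (Total sensitivity)**.** *Let $\overline w(x)=\max_{z\in[-R,R]^n}w_z(x)$ and $S=\sum_x\overline w(x)$. Then $1\leqslant S\leqslant a^n$.*

*Proof.* The lower bound is clear. For $f(x)>0$,
$$\frac1{w_z(x)}=\sum_y\frac{f(y)}{f(x)}\exp\Big(-\sum_{j:\,y_j\neq x_j}x_jz_j\Big)$$
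is minimized at $z=Rx$. With $\mathbf Z_{xy}=\mu_{Rx}(y)$, this gives $\overline w(x)=\varsigma(R)^nf(x)/(\mathbf Zf)(x)$.

Leinster and Meckes [2016, Theorem 6.1, orders 0 and 2] prove that, for any symmetric nonnegative matrix $\mathbf Z$ with positive diagonal,
$$\sup_q\sum_{x:\,q(x)>0}\frac{q(x)}{(\mathbf Zq)(x)}=\sup_q\frac1{q^\intercal\mathbf Zq},$$
where $q$ ranges over probability vectors. Our matrix is a tensor power of a symmetric, stochastic, positive definite $2\times2$ matrix. Hence $q^\intercal\mathbf Zq\geqslant2^{-n}$, and $S\leqslant\varsigma(R)^n2^n$. □

**Theorem 8** (Upper bound)**.** *For every $f$ and $R$, $\operatorname{rk}_R(P_f)=O(n^6a^n)$, with an absolute implied constant.*

*Proof.* If $e^R>n$, then $a^n\geqslant2^n/e$ and (1) suffices. Assume $e^R\leqslant n$, and let $\varepsilon=1/(18n^2)$.

Draw $x^1,\dots,x^N$ independently from $\overline w/S$. Let $\widetilde w_z$ be the posterior associated with
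$$\widetilde f=\frac SN\sum_i\frac{f(x^i)}{\overline w(x^i)}\mathbf 1_{\{x^i\}}.$$
For each monomial $\chi$ of degree at most two, including $\chi=1$, set
$$Y_\chi(z)=\frac1N\sum_i\frac{S\,w_z(x^i)}{\overline w(x^i)}\chi(x^i),\qquad\text{so that}\qquad\mathbb E_{\widetilde w_z}\chi=\frac{Y_\chi(z)}{Y_1(z)}.$$
Each averaged term has mean $\mathbb E_{w_z}\chi$, absolute value at most $S$ and second moment at most $S$. By Bernstein's inequality,
$$\mathbb P\big(|Y_\chi(z)-\mathbb E_{w_z}\chi|>\varepsilon\big)\leqslant2\exp\Big(-\frac{N\varepsilon^2}{4S}\Big).$$

The box has an $\varepsilon$-net for the norm $\|\cdot\|_1$ with at most $(1+2nR/\varepsilon)^n=e^{O(n\log n)}$ points. With $N=O(n^6S)$, a union bound provides a sample for which all these deviations are at most $\varepsilon$ on the net. At net points,
$$|\mathbb E_{\widetilde w_z}\chi-\mathbb E_{w_z}\chi|\leqslant|\mathbb E_{\widetilde w_z}\chi|\,|1-Y_1|+|Y_\chi-\mathbb E_{w_z}\chi|\leqslant2\varepsilon.$$
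Moving $z$ by $\varepsilon$ in $\|\cdot\|_1$ changes each posterior probability by a factor between $e^{-\varepsilon}$ and $e^\varepsilon$, hence each moment by at most $2\varepsilon$. The moments therefore differ by at most $6\varepsilon$ on the whole box. The covariance matrices differ entrywise by at most $18\varepsilon=n^{-2}$, and so by at most $1/n$ in operator norm.

For $x$ in the support of $\widetilde f$, define
$$g_x(z)=P_f(z)\,\widetilde w_z(x).$$
These at most $N$ functions sum exactly to $P_f$, and
$$\nabla^2\log g_x=\tfrac14\big(\operatorname{Cov}(w_z)-\operatorname{Cov}(\widetilde w_z)\big)-\operatorname{Diag}\big(\varsigma(z_j)\varsigma(-z_j)\big)_j\preceq\Big(\frac1{4n}-\frac{e^{-R}}4\Big)I_n\preceq0.$$
We conclude with Lemma 7. □

### 2.3 Worst-case lower bounds

We use two tests. The first combines a midpoint argument, familiar from Lubin et al. [2022], with the bound of Welch [1974].

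**Lemma 9** (Midpoints)**.** *Let $P>0$, and let $\zeta,\zeta'$ be independent with the same finitely supported law on $[-R,R]^n$. Then*
$$\frac1{\operatorname{rk}_R(P)}\leqslant\mathbb E\,\frac{P\big(\frac{\zeta+\zeta'}2\big)^2}{P(\zeta)P(\zeta')}.$$

*Proof.* Given pieces $g_1,\dots,g_r$, the vector $v(z)=\big(\sqrt{g_k(z)/P(z)}\big)_k$ has norm one. By log-concavity,
$$0\leqslant\langle v(z),v(z')\rangle\leqslant\frac{P(\frac{z+z'}2)}{\sqrt{P(z)P(z')}}.$$
The $r\times r$ matrix $\mathbb E\,v(\zeta)v(\zeta)^\intercal$ has trace one. Its squared Frobenius norm, which equals $\mathbb E\langle v(\zeta),v(\zeta')\rangle^2$, is thus at least $1/r$. □

The second test uses the isoperimetric inequality of Dyer and Frieze [1991] and Lovász and Simonovits [1993]. Let $g$ be log-concave on a convex body of diameter $D$, partitioned into measurable sets $U_1,U_2,U_3$, with $U_1$ and $U_2$ at distance at least $\rho$. Then
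$$\min\Big(\int_{U_1}g,\int_{U_2}g\Big)\leqslant\frac D{2\rho}\int_{U_3}g.\tag{5}$$
The principle that $r$ well-connected components create at most $r$ clusters appears in spectral form in Koehler et al. [2024].

**Lemma 10** (Isolated solutions)**.** *For Boolean $f$, the rank $\operatorname{rk}_R(P_f)$ is at least the number of solutions $x$ satisfying*
$$W(x):=\sum_{y\neq x}f(y)\Big(\frac\pi R\Big)^{d(x,y)}<\frac1{4+6nR}.$$

*Proof.* For a solution $x$, write $w=w_z(x)$ and partition the box into
$$U_1=\{w\geqslant3/4\},\qquad U_2=\{w\leqslant1/2\},\qquad U_3=\{1/2<w<3/4\}.$$
Since $|\partial_jw|\leqslant w(1-w)\leqslant1/4$, the sets $U_1$ and $U_2$ are at distance at least $1/\sqrt n$. The factor in (5) can therefore be taken to be $nR$.

Say that a piece $g$ *claims* $x$ if $\int_{U_1}g>\int_{U_2}g$. The set $U_1$ of one solution lies in the set $U_2$ of any other, so each piece claims at most one solution. If no piece claims $x$, summing (5) over the pieces gives
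$$\int_{U_1}P_f\leqslant nR\int_{U_3}P_f.\tag{6}$$

We have $\int_{-R}^R\varsigma=R$ and $\int_{\mathbb R}\sqrt{\varsigma(u)\varsigma(-u)}\,du=\pi$. Also,
$$w(1-w)P_f\leqslant\min\Big(\mu_z(x),\sum_{y\neq x}f(y)\mu_z(y)\Big)\leqslant\sum_{y\neq x}f(y)\sqrt{\mu_z(x)\mu_z(y)}.$$
Integrating over the box yields $\int wP_f=R^n$ and $\int w(1-w)P_f\leqslant R^nW(x)$. Now $w\leqslant4w(1-w)$ outside $U_1$, and $w(1-w)\geqslant3/16$ on $U_3$. So (6) implies
$$1-4W(x)\leqslant\tfrac{16}3nR\,W(x).$$
Every solution counted in the statement violates this inequality, and is therefore claimed. □

**Theorem 11** (Lower bounds)**.** *For every $n$ and $R$,*

(I) *some Boolean $f$ has $\operatorname{rk}_R(P_f)\geqslant\frac1{21}\,a^{2n/3}$;*

(II) *some Boolean $f$ has $\operatorname{rk}_R(P_f)\geqslant\frac1{16+24nR}\Big(\frac2{1+\pi/R}\Big)^n$.*

*Proof.* (I). Let $\Lambda=a^{2n/3}$ and $N=\lceil\Lambda\rceil\leqslant2\Lambda$. Draw $x^1,\dots,x^N$ independently and uniformly from $\mathbb B$, and let $f$ be the indicator of the set they form. Apply Lemma 9 with $\zeta=Rx^i$, where $i$ is uniform. Equal indices contribute $1/N\leqslant1/\Lambda$.

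For distinct indices, say $1$ and $2$, put $z=R(x^1+x^2)/2$ and $d=d(x^1,x^2)$. Since $P_f(Rx^i)\geqslant(a/2)^n$,
$$\frac{P_f(z)}{\sqrt{P_f(Rx^1)P_f(Rx^2)}}\leqslant2a^{-d}+Y,\qquad Y=(2/a)^n\sum_{i\geqslant3}\mu_z(x^i).$$
Averaging over the sample, coordinate by coordinate,
$$\mathbb E\,a^{-2d}=\Big(\frac{1+a^{-2}}2\Big)^n,\qquad\mathbb EY^2\leqslant N^2a^{-2n}+N\Big(\frac{1+(a-1)^2/2}{a^2}\Big)^n.$$
For $a\in[1,2]$ we have
$$a^{2/3}+a^{-4/3}\leqslant2\qquad\text{and}\qquad1+(a-1)^2/2-a^{2/3}\leqslant0.$$
Indeed, both hold at the endpoints, the first left-hand side is convex in $a^{2/3}$, and the second is convex in $a$.

It follows that $\mathbb E\,a^{-2d}\leqslant1/\Lambda$ and $\mathbb EY^2\leqslant6/\Lambda$, so $\mathbb E(2a^{-d}+Y)^2\leqslant20/\Lambda$. For some sample, the right-hand side of Lemma 9 is at most $21/\Lambda$.

(II). Make each point a solution independently with probability
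$$q=\frac1{2(4+6nR)(1+\pi/R)^n}.$$
Conditionally on $f(x)=1$, we have $\mathbb EW(x)\leqslant\frac1{2(4+6nR)}$. By Markov's inequality, Lemma 10 counts at least $2^nq/2$ solutions in expectation. □

## 3 Boolean satisfiability

### 3.1 Three pieces per clause

A clause on $k$ distinct variables has DNF size $k$, because no subcube of solutions contains two of the $k$ patterns with exactly one true literal. Splitting on the first true literal partitions its solutions into $k$ subcubes. By Theorem 4, its rank is exactly $k$.

For $k=3$, writing $u_1,u_2,u_3$ for the signed logits of the literals, an optimal decomposition is
$$\boxed{\mathbb P(C)=\varsigma(u_1)+\varsigma(-u_1)\varsigma(u_2)+\varsigma(-u_1)\varsigma(-u_2)\varsigma(u_3)}.$$
With $m$ clauses, the SubZero objective can thus be built in signature $(n,2m)$ instead of $(n,6m)$. By Corollary 5, a smaller belief state for a clause is impossible even if its loss may be off by a bounded amount.

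The gap of Achab [2026, Lemma 7] is preserved. The infimum of the average loss is obtained by choosing one subcube per clause and then optimizing $z$. It is zero for a satisfiable formula. Otherwise, two of the chosen subcubes fix some variable $j$ to opposite values, so the average loss is at least
$$-\frac1m\log\big(\varsigma(z_j)\varsigma(-z_j)\big)\geqslant\frac{\log4}m.$$

### 3.2 Whole formulas

**Product of clauses.** If $f=C_1\wedge\dots\wedge C_m$ is satisfiable, the likelihood $\prod_i\mathbb P(C_i)$ has the same orthant limits as $P_f$. By Theorem 4-(II), its rank is at least $\operatorname{cub}(f)$. For $m$ clauses of size three on disjoint variables, the rank is exactly $3^m$, by the argument of Section 3.1 applied to each clause. Merging the clause beliefs into one softargmax therefore has exponential cost.

**Parity.** The checkoid $\frac12\big(1+\prod_j\tanh(z_j/2)\big)$ of Achab [2023] is $P_f$ for the indicator $f$ of $\prod_jx_j=1$. Its rank is exactly $2^{n-1}$, and this already holds for every $R\geqslant64n^3$. Indeed, each solution then satisfies the hypothesis of Lemma 10:
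$$W(x)\leqslant\cosh\Big(\frac{\pi n}R\Big)-1\leqslant\Big(\frac{\pi n}R\Big)^2<\frac1{4+6nR}.$$

**Cost of exactness.** Let $f=\bigvee_{i=1}^m(X_i\wedge Y_i)$. Its $m$ terms give $m$ pieces whose sum is within a factor $m$ of $P_f$, whereas $\operatorname{rk}(P_f)=2^m-1$. For the upper bound, split on the first true term, the $i$-th of which contributes $2^{i-1}$ subcubes. For the lower bound, tabulate $f$ with rows indexed by $X$ and columns by $Y$. Each subcube is a rank-one matrix, while $f$ is the all-ones matrix minus the invertible $2^m\times2^m$ disjointness matrix.

### 3.3 Threshold for 3-SAT

**Corollary 12** (Threshold)**.** *Let $R_n>0$. The maximum of $\operatorname{rk}_{R_n}(P_f)$ over satisfiable 3-CNF formulas on $n$ variables is polynomially bounded in $n$ if and only if $R_n=O(\log n/n)$.*

*Proof.* Since $\log a=\Theta(\min(R,1))$, sufficiency follows from Theorem 8.

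For necessity, let $b=\lceil\log4/\log a\rceil\geqslant3$ and form $\lfloor n/b\rfloor$ disjoint blocks of $b$ variables. Force each block to be constant by forbidding the six nonconstant patterns on every three consecutive variables in it.

In Lemma 9, let $\zeta$ equal $\pm(R,\dots,R)$ on each block, with independent uniform signs, and zero elsewhere. The expectation factors over the blocks, and each block contributes at most $\frac12+2a^{-2b}\leqslant\frac58$. As $b\leqslant\log8/\log a$,
$$\operatorname{rk}_R(P_f)\geqslant(8/5)^{\lfloor n/b\rfloor}\geqslant\tfrac58\,a^{n/5}.$$
This is polynomially bounded only if $R_n=O(\log n/n)$. □

These results concern the size of a representation in logit coordinates, and do not bound the running time of SubZero. We have also not determined the exact base of the worst-case growth at fixed $R$. Theorems 8 and 11 place it between $\max\big(a^{2/3},\,2/(1+\pi/R)\big)$ and $a$, and both bounds tend to $2$ as $R\to\infty$.
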